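\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}

\title{A short proof of the $\Omega(n\log n)$ message bound\\ for time-bounded distributed decision-making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rossi and Pavone's main lower bound states that, when identifiers and initial values range over large enough sets, computing a locally-sensitive or extractive consensus function in bounded time takes $\Omega(n\log n)$ messages on sparse networks. Their proof rests on symmetric rings, comparison-based algorithms and Ramsey's theorem. We give a self-contained proof that replaces all three by a greedy construction and the pigeonhole principle. It applies to deterministic $R$-round algorithms on synchronous rings of any large known size $n$, and needs at most $3n(7R)^{\log_{36}n}$ identifiers. It covers every function that is sensitive to each argument at every input, and every extractive function on at least that many values. For synchronous rings and $R\ge n^3$, the exponent in the number of identifiers has the optimal order.
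\end{abstract}

\section{Introduction}

Averaging measurements, taking a maximum and choosing a leader all ask a network of $n$ agents to agree on a function of their initial values. Rossi and Pavone \cite{RP} studied the communication that such tasks require. Their central result \cite[Prop.~III.4]{RP} concerns locally-sensitive or extractive functions and algorithms that stop within $R$ rounds. It states that $\Omega(n\log n)$ messages are needed on sparse graphs once the set of initial conditions, which in their convention include the identifiers, reaches some size $\psi(n,R)$. The hard instances are synchronous rings, so the bound extends to local broadcast.

The difficulty is that a synchronous algorithm can convey information by staying silent. The standard way around this is due to Frederickson and Lynch \cite{FL}. It is followed in \cite{RP} and in the textbooks \cite{Lynch,AW}, and it is the simplest earlier proof for synchronous rings that we know. One constructs rings in which every segment has many order-equivalent copies, by bit reversal when $n$ is a power of two and by a more involved construction otherwise. One then bounds the cost of comparison-based algorithms on these rings. Finally, Ramsey's theorem for hypergraphs reduces general algorithms to comparison-based ones.

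Our contribution is a direct argument with none of these steps (see Table~\ref{tab}). We keep a large stock of disjoint ring segments and repeatedly cut out the stretch that is \emph{earliest} to send many messages. Until that moment every segment contains silent nodes, and these insulate the stretch from the rest of the ring. Stretches with the same such moment can therefore be glued together, and each still sends its messages. This costs the algorithm $n/18$ messages and makes the segments about six times longer, so it can be repeated $\Omega(\log n)$ times.

Several ingredients come from earlier work. Building costly executions from shorter segments is the method of Burns \cite{Burns} for asynchronous rings; see Bodlaender \cite{Bod} for rings of known size and Chalopin et al.\ \cite{CCDZ} for bit complexity. Those proofs insulate segments by delaying messages, which is impossible in a synchronous execution. The observation that a difference between two executions spreads only where one of them sends a message appears in \cite{FL} and in Attiya, Snir and Warmuth \cite{ASW}. Closest in spirit is the work of Kutten, Robinson, Tan and Zhu \cite{KRTZ} on leader election in synchronous \emph{cliques}. They avoid Ramsey's theorem by pruning sets of identifiers, and obtain an $\Omega(n\log n)$ bound with $(nR)^{O(\log n)}$ identifiers. Their adversary confines messages by choosing where unused ports lead, a freedom that a ring does not offer. Tradeoffs between time and \emph{bits} on synchronous rings are studied in \cite{Sch,OS}.

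Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lb} gives the lower bounds; the whole proof of the main result is in Section~\ref{sec:main} and uses no outside result. Section~\ref{sec:tight} discusses tightness, and Section~\ref{sec:concl} concludes.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
 & \cite{RP}, following \cite{FL} & This paper\\
\midrule
Hard ring & $c$-symmetric ring & greedy gluing\\
Intermediate model & comparison-based & none\\
Combinatorial tool & hypergraph Ramsey & pigeonhole\\
$\psi(n,R)$ & a Ramsey number & $\le 3n(7R)^{\log_{36}n}$\\
\bottomrule
\end{tabular}
\caption{Two routes to the bound for deterministic $R$-round algorithms on synchronous rings.}
\label{tab}
\end{table}

\section{Problem Setup}\label{sec:setup}

\subsection{Agent and network model}
A network is a connected undirected graph on $n$ nodes. The class $\mathcal G_s$ of \emph{sparse} graphs consists of those with fewer than $n\log n$ edges, and contains the ring. Each node has a unique identifier (UID) from a set $\U$ and an initial value from a set $\X$.

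All nodes run the same deterministic algorithm in synchronous rounds. The state of a node at time $0$ is determined by its UID, its value, its degree and $n$. On a ring we also let it know the clockwise direction and the UIDs of its two neighbors. In round $t\ge1$ a node sends messages, of any size, determined by its state at time $t-1$. That state and the messages received determine its state at time $t$. In an \emph{$R$-round algorithm}, every node has stopped by time $R$ and its state records its output.

\subsection{Consensus functions}
An algorithm computes $f:\X^n\to\mathbb R$ if, for all assignments of UIDs and values, every node outputs $f(x_1,\dots,x_n)$. For definiteness, the values are listed in the order of the UIDs. We call $f$
\begin{itemize}
\item \textbf{sensitive} if, for every $x\in\X^n$ and every $i$, some change of $x_i$ alone changes $f(x)$;
\item \textbf{extractive} if $f(x)\in\{x_1,\dots,x_n\}$ for every $x$.
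\end{itemize}

\subsection{Complexity measures}
A \emph{transmission} is a pair (node, round) such that the node sends something in that round. The number of transmissions is at most the number of messages, whether these are addressed to single neighbors or broadcast to all of them. As in \cite{RP}, $\mathrm{MC}(f,\mathcal G)$ and $\mathrm{bMC}(f,\mathcal G)$ denote the least worst-case numbers of directional and of broadcast messages needed to compute $f$ on a class $\mathcal G$, within the time bound $R$.

\subsection{Discussion}
In \cite{RP} the worst case is taken over all fair asynchronous executions. These include the lock-step executions in which each node orders its steps by a fixed local rule. Hence our synchronous lower bounds apply to $\mathrm{MC}$ and $\mathrm{bMC}$.

Sensitivity is part of the definition of a consensus function in \cite{RP}, and locally-sensitive functions are a subclass. We will not need local sensitivity. We treat extractive functions separately so as to include examples, such as MIN on $\mathbb N$, that are not sensitive at every input.

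Finally, \cite{RP} counts the UID as part of the initial condition, so its size hypothesis bears on UIDs as well as values. We keep $\U$ and $\X$ apart. On rings some hypothesis on $\U$ is necessary (Section~\ref{sec:tight}). Section~\ref{sec:fixed} shows that the bound on $\mathrm{MC}(f,\mathcal G_s)$ also holds if the UIDs are regarded as fixed and links are known only by port numbers.

\section{Lower Bounds on Message Complexity}\label{sec:lb}

\subsection{Rings and sparse graphs}\label{sec:main}

Let $k\ge1$, $n\ge36^{k+1}$ and $\psi=3n(7R)^k$. Fix $\psi$ UIDs and an $R$-round algorithm that computes $f$ on $n$-node rings. We handle two cases together.
\begin{itemize}
\item[(S)] $f$ is sensitive. Every value is \emph{allowed} for every UID.
\item[(E)] $f$ is extractive and $|\X|\ge\psi$. Each UID is given one \emph{allowed} value, different for different UIDs.
\end{itemize}
From now on a node is a UID together with an allowed value, and $h\in\{1,6,\dots,6^k\}$. Thus $n\ge36h^2$.

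\begin{definition}[Blocks and stocks]
An \emph{$h$-block} is a sequence of at least $2h+1$ and at most $3h$ nodes. A \emph{piece} of a block is obtained by deleting its last node, or by giving that node any allowed value. A \emph{stock} is a set of $h$-blocks in which no UID occurs twice. A \emph{ring over} a stock is a ring of exactly $n$ nodes formed by placing pieces of distinct blocks clockwise, end to end. A \emph{window} is a sequence of five consecutive pieces, and its \emph{center} is the third.
\end{definition}

A piece has between $2h$ and $3h$ nodes, so a ring has at least $12h$ pieces. The freedom in the last node of a block serves only to prove the next lemma, which is also the only place where the properties of $f$ are used.

\begin{lemma}[A window does not determine the output]\label{lem:out}
Over any stock of at least $n$ blocks there are two rings with a common window and different outputs.
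\end{lemma}
\begin{proof}
The empty sequence, or any window, can be completed to a ring as follows. Append unused blocks until there are at least $n$ nodes; any $n-1$ blocks in all are enough for this. At least $12h-5\ge3h$ blocks are appended, and the excess $e$ over $n$ is less than $3h$. Delete the last nodes of $e$ appended blocks. Note that some appended block keeps its last node.

Let $C$ be a completion of the empty sequence. In case (S), change the value of a retained last node so that $f$ changes. Any window that avoids this node is common to the two rings. In case (E), the output on $C$ is the value of a node in some piece $P$. Take a window that avoids $P$ and complete it without using the block of $P$. That value does not occur in the new ring, so the output differs.
\end{proof}

Let $0\le T\le R$. A stock is \emph{$T$-local} if, among rings over it, the states at time $T$ of the nodes of a piece depend only on that piece, its predecessor and its successor. Every subset of a $T$-local stock is $T$-local. For a ring $C$ over such a stock, let $\tau(C)$ be the least $t\le R$ such that some piece makes at least $h$ transmissions in rounds $T+1,\dots,t$. Put $\tau(C)=\infty$ if there is no such $t$.

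\begin{lemma}[Silent nodes insulate]\label{lem:ins}
Let $C$ and $D$ be rings over a $T$-local stock with a common window, and let $T\le t\le\min\{\tau(C),\tau(D),R\}$. Then the nodes of the center have the same states in $C$ and $D$ at times $T,\dots,t$.
\end{lemma}
\begin{proof}
Let the window be $P_1,\dots,P_5$. By locality, the states in $P_2,P_3,P_4$ agree at time $T$, so assume $t>T$.

In rounds $T+1,\dots,t-1$, the piece $P_2$ makes at most $h-1$ transmissions in each ring. It has at least $2h$ nodes, so two of them are silent in both rings throughout these rounds. One of the two, $u$, is not adjacent to $P_3$. Choose $v$ in $P_4$ in the same way.

In these rounds no message enters the part of the window strictly between $u$ and $v$. By induction, the states there agree at times $T,\dots,t-1$. This part contains $P_3$ and both nodes adjacent to it, so the states in $P_3$ also agree at time $t$.
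\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $h<6^k$ and $N\ge n$, and let $\B$ be a $T$-local stock of $7RN$ $h$-blocks. Then there are $T'\in(T,R]$ and a $T'$-local stock $\B'$ of $N$ $6h$-blocks such that every ring over $\B'$ is a ring over $\B$ and makes at least $n/18$ transmissions in rounds $T+1,\dots,T'$.
\end{lemma}
\begin{proof}
Throughout, windows and $\tau$ refer to $\B$ and $T$. Over any $n$ blocks of $\B$ there is a ring with $\tau\le R$. Otherwise Lemma~\ref{lem:ins}, with $t=R$, would give the two rings of Lemma~\ref{lem:out} the same output.

Repeat the following step while at least $n$ blocks remain.
\begin{quote}
Choose a ring $C$ over the remaining blocks with $\tau(C)$ \emph{least}. Take the window of $C$ centered at a piece that makes at least $h$ transmissions in rounds $T+1,\dots,\tau(C)$. Append a sixth remaining block to this window. Call the result a \emph{new block}, stamp it with $\tau(C)$, and remove the six blocks used.
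\end{quote}
A new block has between $12h+1$ and $18h$ nodes, so it is a $6h$-block. We obtain at least $(7RN-n)/6\ge RN$ new blocks. Hence some $N$ of them have the same stamp $T'$; let these form $\B'$.

A piece of a new block consists of its window followed by a piece of its sixth block. So every ring $D$ over $\B'$ is a ring over $\B$. All the old blocks used in $D$ were still present when the first member of $\B'$ was made. The minimality in that step gives
\begin{equation}\label{eq:key}
\tau(D)\ge T'\qquad\text{for every ring $D$ over $\B'$.}
\end{equation}

\emph{Cost.} Each new piece of $D$ contains a window taken from a ring $C$ with $\tau(C)=T'$. By \eqref{eq:key} and Lemma~\ref{lem:ins}, its center behaves in $D$ as it did in $C$, and makes at least $h$ transmissions in rounds $T+1,\dots,T'$. There are at least $n/(18h)$ new pieces in $D$, so the total is at least $n/18$.

\emph{Locality.} Suppose two rings over $\B'$ share three consecutive new pieces. Then each old piece inside the middle one is the center of a common window. By \eqref{eq:key} and Lemma~\ref{lem:ins}, its states at time $T'$ agree in the two rings.
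\end{proof}

\begin{theorem}[Lower bound for rings and sparse graphs]\label{thm:main}
Let $k\ge1$, $n\ge36^{k+1}$ and $|\U|\ge\psi=3n(7R)^k$. Suppose that $f$ is sensitive, or that $f$ is extractive and $|\X|\ge\psi$. Then every deterministic $R$-round algorithm that computes $f$ on synchronous $n$-node rings makes at least $kn/18$ transmissions on some ring.

In particular, if these hypotheses hold with $k=\lfloor\log_{36}n\rfloor-1$, then $\mathrm{MC}(f,\mathcal G)$ and $\mathrm{bMC}(f,\mathcal G)$ are $\Omega(n\log n)$ for $\mathcal G=\mathcal G_s$ and for every other class that contains the ring.
\end{theorem}
\begin{proof}
Split $\psi$ UIDs into $n(7R)^k$ triples and give them allowed values. This is a $0$-local stock of $1$-blocks. Apply Lemma~\ref{lem:glue} $k$ times. The last stock has $n$ blocks, so by Lemma~\ref{lem:out} there is a ring over it. This is also a ring over each earlier stock. It therefore makes at least $n/18$ transmissions in each of $k$ disjoint intervals of rounds.
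\end{proof}

This proves Propositions III.4 and III.7 of \cite{RP}. It also gives the time-bounded leader election bound of \cite{FL}. Indeed, case (E) used only that all nodes output the same value and that this value belongs to one of them. Let the values be the UIDs. An $R$-round election algorithm then meets this requirement after $n$ more rounds and $n$ more messages, in which the leader circulates its UID.

\subsection{Fixed identifiers}\label{sec:fixed}

Theorem~\ref{thm:main} does not depend on this subsection. For directional messages on $\mathcal G_s$, one can drop the hypothesis on $\U$ by using graphs with many more edges than a ring. We include the argument, which is the classical edge-crossing one \cite{AGPV,KPPRT}, for completeness.

\begin{proposition}[Lower bound with fixed UIDs]
Fix any $n$ UIDs, and suppose that nodes initially know their links only by port numbers. If $f$ is sensitive, then $\mathrm{MC}(f,\mathcal G_s)\in\Omega(n\log n)$.
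\end{proposition}
\begin{proof}
Let $n$ be large and $m=\lfloor(n\log n)/3\rfloor$. Split the nodes as evenly as possible between two graphs $G_1,G_2$, each a cycle with chords and with $m$ edges. Choose $x,x'$ that differ at one node of $G_2$ and have $f(x)\ne f(x')$. Run the algorithm for $R$ rounds on the disjoint union, once with $x$ and once with $x'$. Let $t$ be the first round by which one of the runs has sent at least $m/2$ messages, or $t=R+1$ if there is none.

Each $G_i$ has an edge $a_ib_i$ that neither run uses before round $t$. Replace these two edges by $a_1a_2$ and $b_1b_2$, keeping the port numbers. The new graph is connected and sparse. In both runs, the states up to time $t-1$ are unchanged, and hence so are the message counts up to round $t$. If $t=R+1$, the nodes of $G_1$ give the same output on $x$ and $x'$, a contradiction. So one run sends at least $m/2$ messages.
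\end{proof}

\section{Tightness of the Lower Bounds}\label{sec:tight}

The order $n\log n$ is attained on $\mathcal G_s$, as observed in \cite{RP}. The algorithm of \cite{GHS} builds a spanning tree with $O(n\log n+|E|)$ messages, and $O(n)$ more suffice to collect the values at a root and distribute the result.

For synchronous rings, the size of $\psi$ is also close to the truth. This follows from the known technique of encoding identifiers by waiting times \cite{FL,OS}.

\begin{proposition}[Few identifiers allow few messages]
Let $B\ge2$ and $k\ge1$ be integers with $|\U|\le B^k$. On synchronous oriented rings of known size $n$, any computable $f$ can be computed with $(k+2)n$ messages in $(kB+2)n$ rounds.
\end{proposition}
\begin{proof}
Write the UIDs with $k$ digits in base $B$. All nodes start as candidates, and there are $k$ phases of $Bn$ rounds. In phase $i$, a candidate whose $i$th digit is $d$ sends a token clockwise in round $dn+1$ of the phase, unless it has already received one in that phase. A node that receives a token and has not yet sent in the phase forwards it and ceases to be a candidate.

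The tokens for the least digit present cover the ring within $n$ rounds. Thus every node sends once per phase, and exactly the candidates with that digit survive. After $k$ phases one candidate is left. It collects all UIDs and values in one trip around the ring and announces the result in a second.
\end{proof}

Suppose that $R\ge n^3$ and $|\U|=R^{o(\log n)}$. Take $B=\lfloor\sqrt R\rfloor$ and $k=\lceil\log_B|\U|\rceil=o(\log n)$. For large $n$ the algorithm stops within $R$ rounds, and it sends $o(n\log n)$ messages. So for $R\ge n^3$, the number of identifiers needed to force $\Omega(n\log n)$ messages on synchronous oriented rings is $R^{\Theta(\log n)}$, for the functions covered by Theorem~\ref{thm:main}.

\section{Discussion and Conclusions}\label{sec:concl}

The proof rests on inequality \eqref{eq:key}. Because we always cut out the earliest busy window, no rearrangement of the remaining blocks becomes busy sooner. The algorithm itself thus supplies the repetition that symmetric rings provide in \cite{FL}. The time bound serves to limit the number of stamps.

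Avoiding Ramsey's theorem has a further benefit. A function can lose its sensitivity on the subset that the theorem selects. For example, on $\X=\mathbb R$ the number of arguments that lie in $\{1,\dots,n\}$ is a sensitive function, yet it is constant once those $n$ values are excluded. In case (S) the last node of every block keeps the whole set $\X$ at its disposal, so this issue does not arise and two possible values are already enough.

We have not optimized the constants. The argument concerns deterministic algorithms on static networks, and we have not revisited the time, byte and storage bounds of \cite{RP}. The optimality of the exponent in $\psi$ is specific to the synchronous model: for asynchronous leader election, $cn$ identifiers suffice for the lower bound, for any constant $c>1$ \cite{Bod}.

\end{document}
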